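# Minimax Rates for Conditional Sampling from Joint Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simulation-based inference and conditional generative modeling share a basic task: given $n$ independent copies of a pair $(X,Y)$, produce $k$ independent samples of $Y$ given a fixed value of $X$. Rejection-based approximate Bayesian computation (ABC) gains nothing from more than two derivatives of the joint density, while guarantees based on density estimation inherit the slow rates of estimation. We ask what the best possible accuracy is, measured by the total variation distance between the joint law of the outputs and that of exact samples. For densities of Hölder smoothness $m$ that are bounded below, with $X\in\mathbb R^d$ and $Y\in\mathbb R^p$, we determine the minimax error up to constant factors for all $n$ and $k$. For $m>2$, the error of a single sample is of order $n^{-(m(d+2)+2p)/(d(d+p+2))}$. The number of samples obtainable at a small fixed error is of order $n^{2m/(2m+d)}$ whenever $p\le 2m$, and we also find the exponent for larger $p$. An optimal sampler adds a second rejection step to ABC and adapts to $m$ without logarithmic loss. Finally, for $m>2$ and $p\le 2m$, we prove that neither selecting pairs by $X$ alone nor sampling independently from a fitted model can be optimal.

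## 1 Introduction

Drawing from a conditional distribution that is known only through samples of the joint distribution is a central task in machine learning and statistics. In simulation-based inference, $Y$ is a parameter drawn from the prior, $X$ is a simulated summary statistic, and the conditional distribution is the posterior. In conditional generative modeling, $X$ is a context and $Y$ is the object to be generated. We study the following formulation.

**Definition 1 (Conditional sampling problem).** Let $d,p\ge1$, $D:=d+p$, $\mathcal X:=[-1/2,1/2]^d$ and $\mathcal Y:=[0,1]^p$. For a positive continuous density $q$ on $\mathcal X\times\mathcal Y$, let $P_q$ be the distribution on $\mathcal Y$ with density proportional to $q(0,\cdot)$. A *sampler* $\mathcal S$ is a randomized map from $n$ pairs to $k$ points of $\mathcal Y$. We write $\mathcal S(q)$ for the joint law of its outputs when the pairs are i.i.d. with density $q$. Its *error* is
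$$\mathrm{TV}\big(\mathcal S(q),P_q^{\otimes k}\big).$$

The law $\mathcal S(q)$ includes the randomness of the data. Error $\varepsilon$ therefore means that any procedure which receives only the $k$ outputs behaves as it would on exact samples, except with probability $\varepsilon$. Since $X=0$ is never observed, some regularity is necessary.

**Definition 2 (Density classes and notation).** For real $m>0$, let $\|g\|_{C^m}$ be the largest of the sup-norms of the partial derivatives of order at most $\lceil m\rceil-1$ and the $(m-\lceil m\rceil+1)$-Hölder constants of those of order $\lceil m\rceil-1$. For a fixed $B\ge2$, set
$$\mathcal F_m:=\{\text{densities }q:\ q\ge1/B,\ \|q\|_{C^m}\le B\},\qquad e_{n,k}:=\inf_{\mathcal S}\sup_{q\in\mathcal F_m}\mathrm{TV}\big(\mathcal S(q),P_q^{\otimes k}\big).$$
We write $\langle g\rangle_G$ for the average of $g$ over $G$, $s\wedge t:=\min\{s,t\}$, and $t_\pm:=\max\{\pm t,0\}$. Constants $C,c>0$ and those hidden in $O,\Omega,\Theta$ may depend on $d,p,B$ and the smoothness parameters, but not on $n,k,q$.

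There are two standard approaches. *Rejection ABC* returns those $Y_i$ for which $X_i$ is close to $0$. Obtaining $k$ outputs requires a window of width about $\rho=(k/n)^{1/d}$, which gives an error of order $\sqrt k\rho^{m\wedge2}$. Higher-order kernels would reduce the bias, but their negative weights cannot serve as acceptance probabilities. *Estimation-based* methods fit a conditional density and sample from it. The usual estimation bounds then give $\sqrt k\,n^{-m/(2m+D)}$. This uses all derivatives, but it deteriorates with $p$ and is never better than $\sqrt{k/n}$.

This leaves the question of how much a sampler can gain from smoothness, and whether either approach is optimal. The following instance of our results shows that both can be far from it.

**Example 3.** Let $d=p=m=4$.

- For one sample, the two bounds above are $n^{-1/2}$ and $n^{-1/4}$. The optimal error is $\Theta(n^{-4/5})$.
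- At a small fixed error, both bounds allow about $n^{1/2}$ samples. Independent draws from a fitted model can provide at most $O(n^{4/7})$, whatever the model. The optimal number is $\Theta(n^{2/3})$.

### 1.1 Contribution

1. We determine $e_{n,k}$ up to constant factors for all $m,d,p,n,k$ (Theorem 4). For $m>2$, the rate changes form at $k=n^{p/D}$.
2. We prove the lower bound for arbitrary samplers (Theorem 6). In a range of dimensions that includes $p\le d$, it holds even if the prior is known.
3. We construct an optimal sampler (Theorem 11). It returns a subset of the observed $Y_i$, apart from a rare failure event, and it needs only an upper bound on $m$.
4. We prove lower bounds for the two standard approaches (Proposition 12 and Theorem 13). Thus the improvement in the number of samples cannot be recovered by a better analysis of those methods.

### 1.2 Related Work

Rejection ABC (Pritchard et al., 1999) and its regression-adjusted version (Beaumont et al., 2002) have been analyzed as nonparametric estimators by Blum (2010), and its nearest-neighbor form by Biau et al. (2015). The work closest to ours is that of Barber et al. (2015). They show that the bias is quadratic in the tolerance, and that the resulting mean squared error of order $n^{-4/(d+4)}$ cannot be improved by tuning the tolerance. Their optimality statement concerns rejection ABC only. Sen et al. (2017) bound the total variation error of a nearest-neighbor conditional sampler. Nguyen (2026) studies minimax contraction of ABC posteriors, which concerns recovery of the true parameter.

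Conditional density estimation is used for simulation-based inference by Papamakarios and Murray (2016) and Izbicki et al. (2019). Minimax estimation rates are given by Bertin et al. (2016) and Li et al. (2022), and Tang et al. (2025) show that conditional diffusion models attain such rates. These lower bounds concern the fitted distribution and do not apply to the law of the samples. To our knowledge, the minimax problem of Definition 2 has not been formulated or solved before.

The quantity $e_{n,k}$ is a deficiency in the sense of Le Cam (1964). Its unconditional counterpart is sample amplification (Axelrod et al., 2020, 2024), where lower bounds are also obtained by placing a prior on the distribution. The threshold $m=p/2$ in our results is familiar, for $p=1$, from asymptotic equivalence (Nussbaum, 1996). When the log-density can be evaluated, Holzmüller and Bach (2025) combine approximation with a rejection step and show that the error in the law of a sample can decay much faster than the approximation error.

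We also use a rejection step, but our acceptance probabilities have to be estimated. Replacing a probability by a bounded unbiased estimate is standard for Bernoulli factories (Keane and O'Brien, 1994; Łatuszyński et al., 2011), and Jacob and Thiery (2015) study the obstruction caused by negative estimates. Our estimates use the truncation of products due to Smolyak (1963) and multilinear expansions as in functional estimation (Kerkyacharian and Picard, 1996; Robins et al., 2008).

Section 2 states the minimax rates and the lower bound. Section 3 constructs the optimal sampler and analyzes the standard ones, and Section 4 concludes. Appendices A and B contain the proofs for Sections 2 and 3, respectively.

## 2 Minimax Rates

### 2.1 The Optimal Error

For real $n>0$ and $k\ge1$, define
$$\rho:=\Big(\frac kn\Big)^{1/d},\qquad h:=\max\Big\{\rho,\Big(\frac{\rho^2}{n}\Big)^{1/(D+2)}\Big\},\qquad R(n,k):=\sqrt k\,\rho^{m\wedge2}\,h^{(m-2)_+}.\tag{1}$$

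**Theorem 4 (Minimax rate of conditional sampling).** *For every $m>0$ and all integers $n,k\ge1$,*
$$e_{n,k}=\Theta\big(\min\{1,R(n,k)\}\big).$$

Theorem 4 combines Theorems 6 and 11 below. We have $h=\rho$ exactly when $k\ge n^{p/D}$. In this case, and whenever $m\le2$, the rate is $\sqrt k\rho^m$ and does not depend on $p$.

The second scale has the following interpretation. The bias of rejection ABC is about $\rho^2$ times a second derivative of $q$. Estimating this derivative at resolution $h$ leaves a bias of $\rho^2h^{m-2}$. However, a single data point changes the estimated correction by about $\rho^2/(nh^{D+2})$. This change has to stay bounded if the correction is to be part of a probability.

**Corollary 5 (One sample and many samples).**

*(a) We have $e_{n,1}=\Theta(n^{-\alpha})$, where $\alpha=m/d$ for $m\le2$ and*
$$\alpha=\frac{m(d+2)+2p}{d(d+p+2)}\qquad\text{for }m>2.$$

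*(b) Fix a sufficiently small $\varepsilon>0$. As $n\to\infty$, the largest $k$ with $e_{n,k}\le\varepsilon$ is of order $n^\beta$, where*
$$\beta=\begin{cases}\dfrac{2m}{2m+d}&\text{if }m\le2\text{ or }p\le2m,\\[3mm]\dfrac{2m(d+2)+4p}{d(d+p+6)+4(m+p)}&\text{if }2<m<p/2.\end{cases}$$

Corollary 5 is proven in Appendix A. For $m>2$, we have $\alpha>2/d$ and $\beta>4/(d+4)$ for every $p$. The exponents of rejection ABC appear only in the limit $p\to\infty$. Table 1 compares the methods.

| Method | Error for $k=1$ | Number of samples at small fixed error |
|---|---|---|
| Any selection based on $X$ alone (Proposition 12) | $\Omega(n^{-2/d})$ | $O(n^{4/(d+4)})$ |
| Guarantee from density estimation | $O(n^{-m/(2m+D)})$ | $\Omega(n^{2m/(2m+D)})$ |
| Any fitted model, $p\le4m$ (Theorem 13) | – | $O(n^{4m/(4m+2d+p)})$ |
| Optimal sampler (Corollary 5) | $\Theta(n^{-\alpha})$ | $\Theta(n^\beta)$ |

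*Table 1: Rates for conditional sampling with $m>2$.*

### 2.2 Lower Bounds

In simulation-based inference, the marginal distribution of $Y$ is usually known, so we also consider this case.

**Theorem 6 (Lower bound).** *Every sampler has error $\Omega(\min\{1,R(n,k)\})$ for some $q\in\mathcal F_m$. If $m\le2$, or $k\ge n^{p/D}$, or $2p<d(d+2)$, then $q$ can be chosen with uniform $Y$-marginal.*

The proof is given in Appendix A. A single hidden bump yields only $\sqrt k\rho^m$. For the full bound, we randomly switch on perturbations in many cells of $\mathcal Y$. Each perturbation is negative only very close to $x=0$. An exact sample that falls where a perturbation is negative is evidence that it is switched off. The data contain too little evidence of this sign for any sampler to reproduce the effect.

## 3 Algorithms

### 3.1 Corrected Rejection Sampling

Fix an upper bound $\bar m$ on the smoothness. It is convenient to first take Poisson processes with intensity $nq$ as input. The goal is then a Poisson process with intensity $c_0Kq(0,\cdot)$, where $K\ge1$ and $c_0:=1/(2B^2)$. In this construction, $\rho$ and $h$ are given by (1) with $k=K$.

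Let $W:=[-\rho/2,\rho/2]^d$. For $y\in\mathcal Y$, define
$$A_yg:=\langle g(\cdot,y)\rangle_W,\qquad U_yg:=A_yg-g(0,y),\qquad a(y):=A_yq,\qquad u(y):=U_yq.$$
The $Y$-coordinates of the points with $X\in W$ form a Poisson process with intensity $Ka$. We call them *proposals*. Keeping each proposal independently with probability
$$c_0\Big(1-\frac{u(y)}{a(y)}\Big)=c_0\frac{q(0,y)}{a(y)}\in\Big[\frac{c_0}{B^2},\frac12\Big]\tag{2}$$
would give exactly the desired process. We therefore need estimates of $u/a$ that lie in $[-1,1]$, have small bias, and are independent across proposals. They do not need to have small variance.

For $\ell\ge0$ and $s=2^{-\ell}$, let $Q_\ell(y)$ be the dyadic cube of side $s$ that contains $y$, and set
$$G_\ell(y):=(s/4,s/2]^d\times Q_\ell(y).$$
Distinct boxes of this form are disjoint, also across levels. Let $\Pi_\ell q$ be the least-squares approximation of $q$ on $G_\ell(y)$ by a polynomial of degree at most $\lceil\bar m\rceil-1$. Suppressing $y$, put $a_\ell:=A_y\Pi_\ell q$ and $u_\ell:=U_y\Pi_\ell q$, and let $a_\ell:=u_\ell:=0$ for $\ell<0$.

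We will replace $1/a$ by a polynomial in $a$, which leads to products $ua^j$. Estimating all their factors at the finest level would make the result too large. Instead, the factors share a total level $\lambda\in\mathbb Z$:
$$S_j^\lambda:=\sum_{\boldsymbol\ell\in\mathbb N_0^j:\ |\boldsymbol\ell|\le\lambda}u_{\lambda-|\boldsymbol\ell|}\prod_{\nu=1}^j(a_{\ell_\nu}-a_{\ell_\nu-1}),\qquad|\boldsymbol\ell|:=\ell_1+\dots+\ell_j.\tag{3}$$
In particular, $S_0^\lambda=u_\lambda$.

**Lemma 7 (Multiscale approximation).** *Let $m\le\bar m$, $q\in\mathcal F_m$, $L\in\mathbb N_0$ and $\rho\le2^{-L}$.*

*(a) For $0\le\ell\le L$, we have $a_\ell=\langle\varphi q\rangle_{G_\ell(y)}$ and $u_\ell=\rho^24^\ell\langle\psi q\rangle_{G_\ell(y)}$. The functions $\varphi,\psi$ do not depend on $q$ and are bounded in terms of $\bar m,d,p$.*

*(b) For each fixed $j\ge0$ and all integers $\lambda\le L$,*
$$|ua^j-S_j^\lambda|\le C_j\,\rho^{m\wedge2}\,2^{-(m-2)_+\lambda}.$$

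The usual unbiased estimates of the averages in (a) are unbounded. A crude pilot estimate lets us make them bounded at a negligible cost in bias.

**Lemma 8 (Pilot estimate).** *Let $n\ge1$ and $J:=\lceil(D+3)\max\{\bar m,1\}\rceil$. From a Poisson process with intensity $nq$, one can compute a function $\hat q$ with values in $[1/B,B]$ such that*
$$\mathbb E\|\hat q-q\|_\infty^{2J}\le Cn^{-2m}\qquad\text{for all }m\le\bar m\text{ and }q\in\mathcal F_m.$$

**Lemma 9 (Bounded estimates with small bias).** *Let $G$ be a box and $\mu>0$. Let $\varphi:G\to[-1,1]$ and $\hat q:G\to[0,B]$ be given. From a Poisson process on $G$ with intensity $\mu q$, where $0\le q\le B$, one can compute $T$ with*
$$|T|\le C\max\Big\{1,\frac1{\mu|G|}\Big\},\qquad|\mathbb ET-\langle\varphi q\rangle_G|\le C\|\hat q-q\|_\infty^J.$$
*Here, $C$ depends only on $B$ and $J$.*

Algorithm 1 combines these ingredients. It makes the estimates independent by assigning each data point to at most one proposal. A proposal with unusually many neighbors receives less data and uses a smaller total level. The constant $C_1\ge1$ depends only on $\bar m,B,d,p$ and is specified in (9).

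> **Algorithm 1: Corrected rejection sampling**
>
> *Input:* $n>0$, $K\ge1$, and three independent Poisson processes with intensity $nq$.
>
> 1. If $h>1/2$, return the empty set. Otherwise, choose $L\ge1$ with $h\le2^{-L}<2h$.
> 2. Compute $\hat q$ from the first process, and take the proposals $Y_i$ from the second.
> 3. Assign each point of the third process that lies in a box $G_\ell(y)$, $0\le\ell\le L$, to a uniformly chosen proposal in $Q_\ell(y)$, if there is one. Give it a uniform label in $\{0,\dots,J-1\}$.
> 4. For each proposal $y=Y_i$:
>    - Let $N_{i\ell}$ be the number of proposals in $Q_\ell(y)$, and set
>    $$t_i:=\max\Big\{1,\ \max_{0\le\ell\le L}\frac{2^{\ell-L}N_{i\ell}}{1+K2^{-p\ell}}\Big\}.$$
>    - Let $\lambda_i$ be the largest integer with $C_1t_i^J4^{\lambda_i-L}\le1$.
>    - Apply Lemmas 7(a) and 9 to the points assigned to $Y_i$. For every level, compute an estimate $\tilde u_\ell$ from label $0$ and an estimate $\tilde a^{(\nu)}_\ell$ from each label $\nu\ge1$. Estimates at negative levels are zero.
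>    - For $j<J$, form $\tilde S_j$ by inserting these estimates into (3) with $\lambda=\lambda_i$, using label $\nu$ in the $\nu$-th factor of the product.
>    - With $\hat a:=A_y\hat q$, define $\gamma_j$ by the polynomial identity $\sum_{j<J}\gamma_jz^j=\hat a^{-1}\sum_{j<J}(1-z/\hat a)^j$. Set $T_i:=\sum_{j<J}\gamma_j\tilde S_j$.
>    - Keep $Y_i$ with probability $c_0(1-T_i)$.
> 5. Return the kept proposals.

**Proposition 10 (Convergence of corrected rejection sampling).** *In Algorithm 1, $|T_i|\le1$ always holds. For $m\le\bar m$ and $q\in\mathcal F_m$, the output is within total variation distance $O(R(n,K))$ of a Poisson process with intensity $c_0Kq(0,\cdot)$.*

To return exactly $k$ points, we repeat Algorithm 1 on batches of decreasing size until one run keeps enough proposals.

**Theorem 11 (Adaptive upper bound).** *There is a sampler depending only on $n,k,\bar m,B,d,p$ whose error on $\mathcal F_m$ is $O(R(n,k))$ for every $m\in(0,\bar m]$.*

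The results of this subsection are proven in Appendix B.1. Adaptation has no cost because neither $\rho$ nor $h$ depends on $m$. In pointwise estimation, by contrast, it costs a logarithmic factor (Lepski, 1990).

### 3.2 Selection Rules

A *selection rule* chooses indices $I_1,\dots,I_k$ using only $X_1,\dots,X_n$ and independent randomness, and returns $Y_{I_1},\dots,Y_{I_k}$. This covers nearest-neighbor sampling and rejection ABC with any acceptance kernel.

**Proposition 12 (Saturation of selection rules).** *For every $m$, every selection rule has worst-case error $\Omega(\min\{1,\sqrt k(k/n)^{2/d}\})$ on $\mathcal F_m$.*

We prove Proposition 12 in Appendix B.2. Algorithm 1 escapes this bound because its decision about a proposal depends on other pairs with nearby values of $Y$.

### 3.3 Sampling from a Fitted Model

A *fitted-model sampler* computes a distribution $\hat P$ from the data, possibly with randomization, and returns $k$ independent draws from $\hat P$. This is how flows, diffusion models and neural posterior estimators are normally used. We place no restriction on $\hat P$.

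**Theorem 13 (Lower bound for fitted models).** *Let $p\le4m$. If a fitted-model sampler has error at most $1/4$ on $\mathcal F_m$, then $k\le O(n^{4m/(4m+2d+p)})$.*

Theorem 13 is proven in Appendix B.3. For $p\le2m$, its exponent is strictly smaller than $\beta$. A model that responds strongly enough to the fine structure of $q$ must also fit noise. All of its draws share this noise, and their pairwise collisions reveal it.

## 4 Conclusion

We determined the minimax error of drawing $k$ conditional samples from $n$ joint samples of a smooth density. Rejection ABC attains the optimal rate up to smoothness two. Beyond that, a second rejection step improves the exponent in every dimension, and the improved exponent is optimal.

Our results assume an interior conditioning point and a smooth joint density that is bounded below. The constants of Algorithm 1 are large, and we make no claim about its practical performance. With a known prior, our lower bound does not cover the case where $m>2$, $2p\ge d(d+2)$ and $k<n^{p/D}$ hold together. Rough covariate densities and simulators that can be run at chosen parameters are also left for future work.

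## Appendix A. Proofs for Minimax Rates

Throughout the appendices, we use the following standard properties of a Poisson process $\Xi$ with integrable intensity $g$ (Last and Penrose, 2017).

- Given their number, the points are i.i.d. with density proportional to $g$.
- Labeling the points independently, with probabilities $\pi_j(z)$, produces independent Poisson processes with intensities $\pi_jg$.
- For $0\le\varphi\le1$, we have $\mathbb E\prod_{z\in\Xi}(1-\varphi(z))=\exp(-\int\varphi g)$.
- For $F\ge0$, the Mecke formula gives $\mathbb E\sum_{z\in\Xi}F(z,\Xi)=\int\mathbb EF(z,\Xi\cup\{z\})\,g(z)\,dz$.

Let $H(t):=\max\{-4,\min\{t,4\}\}$. The expectations of a $[-4,4]$-valued statistic under two laws differ by at most $8$ times their total variation distance.

**Lemma A.1 (Sums of biased signs).** *Consider at most $k$ independent signs $\sigma_j$ with means $\mu_j$, and let $F(\mu):=\mathbb EH(k^{-1/2}\sum_j\sigma_j)$.*

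*(a) We have $F(\mu)\ge-k^{-1/2}\sum_j(\mu_j)_-$.*

*(b) Let $0\le\mu_*\le k^{-1/2}$. If all $\mu_j$ are nonpositive and at least $s$ of them are at most $-\mu_*$, then $F(\mu)\le-\frac34s\mu_*k^{-1/2}$.*

*Proof.* The function $F$ is affine in each variable, and $F(0)=0$. With $V_j:=k^{-1/2}\sum_{i\ne j}\sigma_i$,
$$\partial_jF=\tfrac12\mathbb E\big[H(V_j+k^{-1/2})-H(V_j-k^{-1/2})\big]\in\big[k^{-1/2}\,\mathbb P(|V_j|\le3),\ k^{-1/2}\big].$$
This gives (a). For (b), monotonicity lets us assume that $s$ means equal $-\mu_*$ and the others vanish. On the segment from $0$ to this vector, $|\mathbb EV_j|\le1$ and $\operatorname{Var}V_j\le1$. Hence $\mathbb P(|V_j|\le3)\ge3/4$, and integration along the segment gives (b). ∎

To check membership in $\mathcal F_m$, we use two elementary facts. If $w\le1$ and all partial derivatives of $g$ of order $i\le\lceil m\rceil$ are bounded by $Aw^{-i}$, then $\|g\|_{C^m}\le CAw^{-m}$. If $\|g-1\|_{C^m}\le1/4$, then $g/\int g\in\mathcal F_m$, since $B\ge2$.

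When $1/w$ is an integer, we divide $\mathcal Y$ into $M=w^{-p}$ cubes of side $w$, called *cells*. For a function $\chi$ on $[0,1]^p$, we write $\chi^{(j)}$ for its copy translated and dilated to cell $j$, extended by zero.

### Proof of Theorem 6

Let $\varepsilon$ be the worst-case error of the sampler over the class under consideration.

**Step 1: A single bump.** Choose $\phi_0\in C_c^\infty((-1,1)^d)$ with $\phi_0(0)=1$ and $\int\phi_0=0$. For small constants $c_1,c_2$, let
$$r:=\min\{1/2,c_1\rho\},\qquad\tau:=c_2\min\{r^m,k^{-1/2}\},$$
$$q_0:=1,\qquad q_1:=1+\tau\phi_0(x/r)\cos(2\pi y_1).$$
Both densities have uniform marginals, and they lie in $\mathcal F_m$ if $c_2$ is small. Pinsker's inequality and $\mathrm{KL}\le\chi^2$ give
$$\mathrm{TV}(q_0^{\otimes n},q_1^{\otimes n})\le C\tau\sqrt{nr^d}\le Cc_1^{d/2}\tau\sqrt k.$$
The sign of $-\cos(2\pi y_1)$ has mean $0$ under $P_{q_0}$ and mean $-2\tau/\pi$ under $P_{q_1}$. Lemma A.1(b) therefore gives
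$$\mathrm{TV}(P_{q_0}^{\otimes k},P_{q_1}^{\otimes k})\ge\frac{3}{16\pi}\tau\sqrt k.$$
A sampler cannot increase total variation distance. For small $c_1$, the triangle inequality yields
$$\varepsilon\ge c\tau\sqrt k\ge c\min\{1,\sqrt k\rho^m\}.\tag{4}$$
This proves the theorem if $m\le2$ or $h=\rho$. Since $\sqrt k\rho^m\ge n^{-m/d}$, it also proves it for $n$ below any fixed $n_0$.

**Step 2: Parameters for the remaining case.** Let $m>2$, $h>\rho$ and $n\ge n_0$. Then $nh^{D+2}=\rho^2$, which implies $h<1$ and $kh^p=(\rho/h)^{d+2}\le1$. With new small constants $c_1,c_2\le1/2$, set
$$r:=c_1\rho,\qquad w:=\lceil1/(c_1h)\rceil^{-1},\qquad b:=c_2\min\{r^2w^{m-2},k^{-1/2}\}.$$
Since $c_1h/2\le w\le c_1h$, we have
$$r\le2w,\qquad k\le M,\qquad nr^d\le c_1k,\qquad nw^{D+2}\le c_1r^2.\tag{5}$$
In the rest of the proof, constants denoted by $C$ do not depend on $c_1,c_2$. We choose $n_0$ last.

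**Step 3: Candidate densities.** Fix $\phi\in C_c^\infty((-1,1)^d)$ with $0\le\phi\le1$ and $\phi(0)=1$. Fix $\chi_0,\chi_1\in C_c^\infty((0,1)^p)$ such that $|\chi_1|\le\chi_0\le1$, $\int\chi_1=0$, and the set $\{\chi_1=-1\}$ has volume $v>0$. For $\omega\in\{0,1\}^M$, define
$$\delta_j(x,y):=b\,\phi(x/w)\Big(\frac{\|x\|_2^2}{r^2}\chi_0^{(j)}(y)+\chi_1^{(j)}(y)\Big),\qquad g_\omega:=1+\sum_j\omega_j\delta_j.$$
Using $r\le2w$, we obtain $\|g_\omega-1\|_{C^m}\le Cb(w/r)^2w^{-m}\le Cc_2$. We choose $c_2$ so that this is at most $1/4$. Then $q_\omega:=g_\omega/\int g_\omega$ lies in $\mathcal F_m$. By $|\chi_1|\le\chi_0$ and (5),
$$\delta_j\ge-b\,\mathbb 1[\|x\|_2<r],\qquad n\int\delta_j\le Cb\,\frac{nw^{D+2}}{r^2}\le Cc_1b.\tag{6}$$
The target $P_{q_\omega}$ has density $1+b\sum_j\omega_j\chi_1^{(j)}$ and gives mass $1/M$ to every cell.

**Step 4: A test statistic.** Draw $\omega$ uniformly and set $\sigma_j:=2\omega_j-1$. Given $k$ points of $\mathcal Y$, let $I$ be the set of cells $j$ that contain exactly one of the points and for which $\chi_1^{(j)}=-1$ at that point. Define
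$$V:=H\Big(k^{-1/2}\sum_{j\in I}\sigma_j\Big).$$

**Step 5: Exact samples.** Suppose the points are i.i.d. from $P_{q_\omega}$. The likelihood factorizes over cells, so the signs are independent given the points. For $j\in I$, the posterior odds of $\omega_j=1$ are $1-b$. The posterior mean of $\sigma_j$ is thus $-b/(2-b)\le-b/2$. Since $k\le M$,
$$\mathbb E|I|\ge k(1-b)v(1-1/M)^{k-1}\ge\frac{kv}{2e}.$$
Lemma A.1(b) gives $\mathbb EV\le-c_3b\sqrt k$ with $c_3:=3v/(16e)$.

**Step 6: Outputs of the sampler.** Generate a Poisson process with intensity $4ng_\omega$. Its mean size is at least $3n$, so it has at least $n$ points except with probability $e^{-n/2}$. Run the sampler on $n$ randomly chosen points, and return arbitrary fixed values if there are too few. For every $\omega$, this procedure has error at most $\varepsilon+e^{-n/2}$.

Condition on the process and on the additional randomness. This determines $I$. The Poisson likelihood factorizes over cells, so the signs are again independent. Their log-odds are
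$$\Lambda_j=\sum_z\log(1+\delta_j(z))-4n\int\delta_j,$$
where the sum runs over the process. Their means are $\mu_j=\tanh(\Lambda_j/2)$.

Let $N_j^0$ count the points with $y$ in cell $j$ and $\|x\|_2<r$. Using (6) and the inequality $\log(1+t)\ge-2t_-$ for $t\ge-1/2$, we get
$$(\mu_j)_-\le\tfrac12(\Lambda_j)_-\le bN_j^0+Cc_1b.\tag{7}$$
We have $|I|\le k$ and $\mathbb E\sum_{j=1}^MN_j^0\le Cnr^d\le Cc_1k$. Lemma A.1(a) therefore gives $\mathbb EV\ge-Cc_1b\sqrt k$.

Choose $c_1$ so that $Cc_1\le c_3/2$. Comparison with Step 5 shows that
$$8(\varepsilon+e^{-n/2})\ge\tfrac12c_3b\sqrt k\ge c\min\{1,R(n,k)\}.$$
Since $R(n,k)\ge n^{-m/d}$, the exponential term can be absorbed when $n_0$ is large. This proves the first claim.

**Step 7: Uniform $Y$-marginal.** Suppose that $2p<d(d+2)$. Fix a smooth density $\zeta$ on $\mathcal X$ with $\zeta(0)=0$, and replace $\delta_j$ by
$$\delta_j(x,y)-\zeta(x)\int\delta_j(x',y)\,dx'.$$
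The $Y$-marginal is now uniform. The target is unchanged, and the Hölder bound of Step 3 still holds. The subtracted term vanishes for $y$ outside cell $j$, and by (5) its absolute value is at most $Cb(w/r)^2w^d\le Cc_1bM/n$. The new perturbation has integral zero. Hence (7) becomes
$$(\mu_j)_-\le bN_j^0+Cc_1b\,MN_j/n,$$
where $N_j$ counts all points with $y$ in cell $j$.

Each $N_j$ is Poisson with mean $4n/M$, so
$$\mathbb E\max_jN_j\le\log\sum_j\mathbb Ee^{N_j}\le\log M+Cn/M.$$
Moreover, $h^{-p}\le n^{p(d+2)/(d(D+2))}$, and this exponent is smaller than $1$ by assumption. For large $n_0$, it follows that $M\log M\le n$ and thus $\mathbb E\max_jN_j\le Cn/M$. The rest of Step 6 applies unchanged. ∎

### Proof of Corollary 5

For $k=1$, we have $\rho=n^{-1/d}$ and $h=n^{-(d+2)/(d(D+2))}$, which gives (a).

For (b), the case $m\le2$ follows from $R=\sqrt k\rho^m$. For $m>2$ and $\theta:=(m-2)/(D+2)$,
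$$R(n,k)=\max\big\{\sqrt k\rho^m,\ \sqrt k\rho^{2+2\theta}n^{-\theta}\big\}.$$
Both terms are increasing powers of $k$. They equal $1$ when $\log_nk$ is, respectively,
$$\frac{2m}{2m+d}\qquad\text{and}\qquad\frac{4+(2d+4)\theta}{d+4+4\theta}=\frac{2m(d+2)+4p}{d(d+p+6)+4(m+p)}.$$
By Theorem 4, $\beta$ is the smaller of these numbers. It equals the first one exactly when $h=\rho$ at $k=n^{2m/(2m+d)}$. This means $2m/(2m+d)\ge p/D$, that is, $p\le2m$. ∎

## Appendix B. Proofs for Algorithms

### B.1 Proofs for Corrected Rejection Sampling

#### Proof of Lemma 7

**Step 1: Representation.** Let $0\le\ell\le L$, $s=2^{-\ell}$ and $E:=[-s/2,s/2]^d\times Q_\ell(y)$. Since $\rho\le s$, the box $E$ contains $W\times\{y\}$. Translation and scaling by $1/s$ turn $E$ and $G_\ell(y)$ into fixed boxes. Using an orthonormal polynomial basis on the latter, we obtain
$$\Pi_\ell g(z)=\langle\Phi(z,\cdot)g\rangle_{G_\ell(y)},\qquad|\Phi|\le C,\qquad\|\nabla_z^2\Phi\|\le Cs^{-2}\quad\text{on }E\times G_\ell(y).$$
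Since $W$ is symmetric, $U_y$ vanishes on affine functions. Therefore $|U_yg|\le C\rho^2\sup_E\|\nabla^2g\|$ for smooth $g$. Applying $A_y$ and $U_y$ to the first argument of $\Phi$ proves (a).

**Step 2: Errors at one level.** Write $q$ as its Taylor polynomial of degree $\lceil m\rceil-1$ at $(0,y)$ plus a remainder. The projection $\Pi_\ell$ reproduces the polynomial. The remainder is $O(s^m)$ on $E$ and $O(\rho^m)$ on $W\times\{y\}$. By Step 1,
$$|a-a_\ell|\le C2^{-m\ell},\qquad|u-u_\ell|\le C(\rho^m+\rho^2s^{m-2})\le C\rho^{m\wedge2}2^{-(m-2)_+\ell}.$$
Taking $\ell=0$ and using $|u_0|\le C\rho^2$ gives $|u|\le C\rho^{m\wedge2}$. Thus the final bound on $|u-u_\ell|$ also holds for $\ell<0$.

**Step 3: Products.** Set $\Delta_\ell:=a_\ell-a_{\ell-1}$ for $0\le\ell\le L$, and $\Delta_{L+1}:=a-a_L$. Then $a=\sum_\ell\Delta_\ell$ and $|\Delta_\ell|\le C2^{-m\ell}$. Since $\lambda\le L$ and $u_{\lambda-|\boldsymbol\ell|}=0$ for $|\boldsymbol\ell|>\lambda$,
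$$ua^j-S_j^\lambda=\sum_{\boldsymbol\ell\in\{0,\dots,L+1\}^j}(u-u_{\lambda-|\boldsymbol\ell|})\prod_{\nu=1}^j\Delta_{\ell_\nu}.$$
By Step 2, the absolute value of this sum is at most
$$C_j\rho^{m\wedge2}2^{-(m-2)_+\lambda}\sum_{\boldsymbol\ell\in\mathbb N_0^j}2^{-(m\wedge2)|\boldsymbol\ell|}.$$
The last series converges, which proves (b). ∎

#### Proof of Lemma 8

Use a histogram with $\lceil n^{1/(D+3)}\rceil$ bins per axis, normalized by $n$ times the bin volume and clipped to $[1/B,B]$. The oscillation of $q$ on a bin is $O(n^{-(m\wedge1)/(D+3)})$. Every bin count is Poisson with mean at least $cn^{3/(D+3)}$. By a Chernoff bound and a union bound, all relative deviations of the counts are at most $n^{-1/(D+3)}$, except with probability $Cn\exp(-cn^{1/(D+3)})$. The claim follows from $\|\hat q-q\|_\infty\le B$ and $J(m\wedge1)/(D+3)\ge m$. ∎

#### Proof of Lemma 9

We may treat $\varphi_+$ and $\varphi_-$ separately and subtract the estimates, so assume $0\le\varphi\le1$. Set
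$$\kappa:=\min\{1,\mu|G|\},\qquad\theta:=\langle\varphi q\rangle_G,\qquad\hat\theta:=\langle\varphi\hat q\rangle_G.$$
By thinning and splitting, we obtain $J$ independent processes with intensity $\kappa q/(J|G|)$. Let $\xi_i\in[0,1]$ be the product of $1-\varphi(z)$ over the $i$-th process. Then $\mathbb E\xi_i=e^{-\kappa\theta/J}$. Define
$$T:=\hat\theta+\frac J\kappa\sum_{j=1}^J\frac1j\prod_{i=1}^j\big(1-e^{\kappa\hat\theta/J}\xi_i\big).$$
Since $0\le\hat\theta\le B$, we have $|T|\le C/\kappa$.

Each factor has mean $z:=1-e^{-\kappa(\theta-\hat\theta)/J}$, and $\theta=\hat\theta-(J/\kappa)\log(1-z)$. By independence,
$$|\mathbb ET-\theta|=\frac J\kappa\Big|\sum_{j=1}^J\frac{z^j}j+\log(1-z)\Big|=\frac J\kappa\Big|\int_0^z\frac{t^J}{1-t}\,dt\Big|\le\frac{C|z|^{J+1}}\kappa,$$
where we used $1-z\ge e^{-B}$. The claim follows from $|z|\le C\kappa\|\hat q-q\|_\infty$ and $\|\hat q-q\|_\infty\le B$. ∎

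#### Proof of Proposition 10

Since $1/n\le\rho^d$, we have $h\le\max\{\rho,\rho^{(d+2)/(D+2)}\}$. If $h>1/2$, then $\rho\ge c$ and $R(n,K)\ge c$, so there is nothing to prove. Assume that $h\le1/2$, which implies $n\ge1$. Put
$$h_*:=2^{-L},\qquad\Gamma:=\max\Big\{1,\frac1{nh_*^D}\Big\},\qquad b:=\rho^{m\wedge2}h^{(m-2)_+},\qquad\eta:=\|\hat q-q\|_\infty.$$
By $h_*\ge h$ and the definition of $h$, we have $\rho^24^L\Gamma\le1$. In Steps 1–3, we condition on the pilot and the proposals.

**Step 1: Data available to a proposal.** The points assigned to proposal $i$ at level $\ell$ with a given label form a Poisson process on $G_\ell(Y_i)$ with intensity $nq/(JN_{i\ell})$. These processes are independent across proposals, levels and labels.

With $s=2^{-\ell}$, the box $G_\ell(Y_i)$ has volume $4^{-d}s^D$. The definition of $t_i$ and the identity $K=n\rho^d$ give
$$\frac{N_{i\ell}}{ns^D}\le t_i\Big(\frac1{nh_*s^{D-1}}+\frac s{h_*}\Big(\frac\rho s\Big)^d\Big).$$
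The second term in parentheses is at most $1$, because $\rho\le h_*\le s$. Since $s=h_*^{\ell/L}$, the first term equals
$$(nh_*)^{-(1-\ell/L)}(nh_*^D)^{-\ell/L}.$$
This is at most $\Gamma^{\ell/L}$, because $nh_*\ge n\rho^d\ge1$. Lemmas 7(a) and 9 now yield
$$|\tilde a^{(\nu)}_\ell|\le Ct_i\Gamma^{\ell/L},\qquad|\tilde u_\ell|\le C\rho^24^\ell t_i\Gamma^{\ell/L}.\tag{8}$$

**Step 2: The acceptance probability is valid.** Consider any total level $\lambda\le L$. For $j<J$, each term of (3) has at most $J$ factors, and their levels add up to $\lambda$. The coefficients $\gamma_j$ are bounded because $\hat a\in[1/B,B]$. By (8),
$$\Big|\sum_{j<J}\gamma_j\tilde S_j\Big|\le Ct_i^J\rho^2\Gamma\sum_{j<J}\ \sum_{\boldsymbol\ell\in\mathbb N_0^j}4^{\lambda-|\boldsymbol\ell|}\le C_1t_i^J4^{\lambda-L}.\tag{9}$$
This defines the constant $C_1\ge1$, which depends only on $\bar m,B,d,p$. The choice of $\lambda_i$ ensures $\lambda_i\le L$ and $|T_i|\le1$. Its maximality gives $2^{-\lambda_i}\le Cht_i^{J/2}$.

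**Step 3: Bias.** By Lemma 9, the biases of $\tilde a_\ell^{(\nu)}$ and $\tilde u_\ell$ are at most $C\eta^J$ and $C\rho^24^\ell\eta^J$. In particular, their means are bounded by $C$ and $C\rho^24^\ell$. The factors in each term of $\tilde S_j$ use different labels and are therefore independent. Hence
$$|\mathbb E\tilde S_j-S_j^{\lambda_i}|\le C\eta^J\rho^2\sum_{\boldsymbol\ell\in\mathbb N_0^j}4^{\lambda_i-|\boldsymbol\ell|}\le C\eta^J.$$
Since $|a-\hat a|\le\eta$, the geometric sum formula gives
$$\Big|\frac1a-\sum_{j<J}\gamma_ja^j\Big|=\frac{|1-a/\hat a|^J}a\le C\eta^J.$$
Together with Lemma 7(b) and the bound on $2^{-\lambda_i}$, this shows that
$$\Big|\mathbb ET_i-\frac{u(Y_i)}{a(Y_i)}\Big|\le C\big(\eta^J+b\,t_i^{Jm/2}\big).\tag{10}$$

**Step 4: Crowded proposals are rare.** We apply the Mecke formula to the proposal process, whose intensity is at most $BK$. For a proposal added at $y$, the count at level $\ell$ is one plus a Poisson variable with mean at most $BK2^{-p\ell}$. Its $Jm$-th moment is at most $C(1+K2^{-p\ell})^{Jm}$. Bounding the maximum in $t_i$ by a sum gives
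$$\mathbb E\sum_it_i^{Jm}\le CK\Big(1+\sum_{\ell=0}^L2^{Jm(\ell-L)}\Big)\le CK.$$

**Step 5: Total variation distance.** Given the pilot and the proposals, the decisions of Algorithm 1 are independent Bernoulli variables with parameters $c_0(1-\mathbb ET_i)$, where the expectation is conditional. The ideal decisions have the parameters in (2), which are bounded away from $0$ and $1$. For Bernoulli distributions,
$$\mathrm{KL}(\mathrm{Ber}(\pi')\,\|\,\mathrm{Ber}(\pi))\le\frac{(\pi'-\pi)^2}{\pi(1-\pi)}.$$
By Pinsker's inequality and (10), the squared total variation distance between the actual and the ideal output is at most
$$C\,\mathbb E\sum_i\big(\eta^{2J}+b^2t_i^{Jm}\big)\le CK(n^{-2m}+b^2).$$
Here we used Lemma 8, Step 4, and the independence of the pilot and the proposals. Since $b\ge\rho^m\ge n^{-m}$, the right-hand side is $O(Kb^2)=O(R(n,K)^2)$. ∎

#### Proof of Theorem 11

**Step 1: Poisson input.** Draw $N\sim\mathrm{Poisson}(n/2)$. The first $N$ elements of an infinite i.i.d. sequence with density $q$ form a Poisson process with intensity $nq/2$. Our $n$ pairs suffice to produce it unless $N>n$. This event has probability at most $e^{-n/6}\le CR(n,k)$, so we may assume that the process is available.

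**Step 2: The sampler.** Let $n_j:=n/(12j^2)$ for $j\ge1$. Since $\sum_j3n_j\le n/2$, splitting provides three processes with intensity $n_jq$ for every $j$, all independent. Run Algorithm 1 on each triple with $K:=8B^3k$. From the first run that keeps at least $k$ proposals, return $k$ of them, drawn uniformly without replacement. If there is no such run, return arbitrary points. Only finitely many runs receive any data, so the procedure terminates.

**Step 3: Error.** Replace the output of each run by the ideal Poisson process from Proposition 10. Its mean size is at least $c_0K/B=4k$. By Chebyshev's inequality, it has at least $k$ points with probability at least $1/2$. The ideal procedure therefore reaches run $j$ with probability at most $2^{1-j}$, and its output has law $P_q^{\otimes k}$.

Couple every run optimally with its ideal version, independently across runs. The final outputs can differ only if the coupling fails in a run that the ideal procedure reaches. For $t\ge1$, definition (1) gives
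$$R(n/t,k)\le t^{m/d}R(n,k),\qquad R(n,tk)\le t^{1/2+m/d}R(n,k).$$
The error is thus at most
$$C\sum_{j\ge1}2^{1-j}R(n_j,K)\le CR(n,k)\sum_{j\ge1}2^{-j}j^{2m/d}\le CR(n,k).$$
No step of the sampler uses $m$. ∎

### B.2 Proof for Selection Rules

#### Proof of Proposition 12

Let $q:=1+c_2\|x\|_2^2\cos(2\pi y_1)$, with $c_2$ small enough that $q\in\mathcal F_m$. Both the $X$-marginal and $P_q$ are uniform. Let $\sigma_i$ be the sign of $-\cos(2\pi y_1)$ at the $i$-th output. Set $V:=H(k^{-1/2}\sum_i\sigma_i)$ if the outputs are distinct, and $V:=-4$ otherwise. For exact samples, $\mathbb EV=0$.

Let $r:=(k/n)^{1/d}/8$ and $\mu_*:=\min\{2c_2r^2/\pi,k^{-1/2}\}$. The expected number of $X_i$ with norm below $r$ is at most $n(2r)^d\le k/4$. With probability at least $1/2$, there are at most $k/2$ such points.

Condition on all $X_i$ and on the selected indices. If the indices are distinct, the signs are independent with means $-2c_2\|X_{I_i}\|_2^2/\pi$. Otherwise, $V=-4$. By Lemma A.1(b), the conditional mean of $V$ is always nonpositive, and it is at most $-\frac38\mu_*\sqrt k$ on the event above. Hence $\mathbb EV\le-\frac3{16}\mu_*\sqrt k$, which proves the claim. ∎

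### B.3 Proof for Sampling from a Fitted Model

#### Proof of Theorem 13

We may assume that $k$ exceeds any fixed constant.

**Step 1: Candidate densities.** For a large constant $A\ge1$, let $w:=\lfloor(k/A)^{1/(2m)}\rfloor^{-1}\le1/2$. Then $A\le kw^{2m}\le4^mA$ and $M=w^{-p}\le k^2$.

Split each cell into two halves along the first coordinate. Let $s_j$ equal $1$ and $-1$ on the two halves of cell $j$, and zero elsewhere. Choose $\chi\in C_c^\infty((0,1)^p)$ with integrals $1/2$ and $-1/2$ over the corresponding halves of $[0,1]^p$. With $\phi_0$ from Step 1 of the proof of Theorem 6 and $\tau:=c_2w^m$, define
$$q_\sigma:=1+\tau\phi_0(x/w)\sum_j\sigma_j\chi^{(j)}(y),\qquad\sigma\in\{-1,1\}^M.$$
These densities lie in $\mathcal F_m$ for small $c_2$. Draw $\sigma$ uniformly and put $v_j:=\int s_j\,d\hat P$.

**Step 2: The model must correlate with $\sigma$.** The function $\sum_j\sigma_js_j$ is bounded by $1$. Its mean is $\tau$ under $P_{q_\sigma}$ and $\sigma^\top v$ under $\hat P$. For $k$ independent draws from either distribution, its empirical average is within $10/\sqrt k$ of the respective mean with probability at least $0.99$.

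Choose $A$ so that $40/\sqrt k\le\tau$. Since the error of the sampler is at most $1/4$, we obtain
$$\sigma^\top v\ge\tau/2\qquad\text{with probability at least }0.73.$$

**Step 3: Correlation requires a large vector $v$.** Given the data and $\hat P$, the signs are independent, because the likelihood factorizes over cells. Let $\mu$ be their mean vector. By Pinsker's inequality, $\mathbb E\|\mu\|_2^2$ is at most twice the mutual information between $\sigma$ and the data. This information is at most $n\max_\sigma\mathrm{KL}(q_\sigma\|1)\le Cn\tau^2w^d$.

The conditional second moment of $\sigma^\top v$ is at most $(1+\|\mu\|_2^2)\|v\|_2^2$. By Markov's inequality,
$$(\sigma^\top v)^2\le C(1+n\tau^2w^d)\|v\|_2^2\qquad\text{with probability at least }0.99.$$

**Step 4: Collisions bound $v$.** We use the collision statistic from uniformity testing (see Diakonikolas et al., 2019). For a distribution with masses $\pi_t$ on the $2M$ half-cells, let $\Delta:=\sum_t(\pi_t-1/(2M))^2$. For $k$ independent draws, let $Z$ be the fraction of pairs that share a half-cell, minus $1/(2M)$. Then $\mathbb EZ=\Delta$.

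The variance formula for U-statistics and the bound $\sum_t\pi_t(\pi_t-1/(2M))^2\le\Delta/M+\Delta^{3/2}$ give
$$\operatorname{Var}Z\le C\Big(\frac{1/M+\Delta}{k^2}+\frac{\Delta/M+\Delta^{3/2}}k\Big)\le C\big(\Delta_0^2+\Delta_0\Delta+\Delta_0^{1/2}\Delta^{3/2}\big),$$
where $\Delta_0:=1/(k\sqrt M)$ and we used $M\le k^2$.

For $P_{q_\sigma}$, we have $\Delta=\tau^2/(2M)\le\Delta_0$ once $k$ is large. By Chebyshev's inequality, there are constants $C',C''$ with the following properties:

- Exact samples satisfy $Z\le C'\Delta_0$ with probability at least $0.99$.
- Samples from a distribution with $\Delta\ge C''\Delta_0$ satisfy $Z>C'\Delta_0$ with probability at least $0.99$.

Thus $\hat P$ has $\Delta\ge C''\Delta_0$ with probability at most $0.26/0.99<0.27$. Since $\|v\|_2^2\le2\Delta$, we obtain
$$\|v\|_2^2\le\frac C{k\sqrt M}\qquad\text{with probability at least }0.73.$$

**Step 5: Conclusion.** The events of Steps 2–4 occur together with positive probability. Therefore
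$$k\sqrt M\le C(\tau^{-2}+nw^d)\le C(k+nw^d).$$
Since $M\to\infty$ as $k\to\infty$, this implies $kw^{-d-p/2}\le Cn$ for large $k$. Substituting $w=\Theta(k^{-1/(2m)})$ proves the claim. ∎
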